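# Small-signal stability of lossless inverter-based power grids from bus data alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** The small-signal stability of a lossless grid of passive droop-type inverters is decided by one matrix, which contains all line susceptances. We ask what can be decided from the voltage phasors, power injections and droop gains at the buses, for operating points without vortex flows. If lines and shunts are unknown, a stable network consistent with the data exists if and only if consecutive phases differ by less than 90° and an explicit tridiagonal matrix is positive definite. For distinct phases, the most stable such network is the path through the buses in phase order. For known shunts, equal voltage magnitudes and distinct phases spanning less than 180°, it is a unique outerplanar network.

We then give each source and sink an internal angle computed from its own data. All consistent networks are stable if the internal angle of each source exceeds that of each sink of lower phase by less than 90°, and the remaining buses satisfy a sign condition. For distinct phases and unknown shunts, this rule is also necessary, up to equality, once buses may be split in two. Without splitting, deciding whether all consistent networks are stable is coNP-hard.

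## I. Introduction

Grid-forming inverters are being connected in large numbers to networks whose topology and impedances are poorly documented. An inverter knows its own control gains and power output, and a phasor measurement supplies its voltage. It knows much less about the lines around it.

Bačić et al. [1] showed that a lossless inverter-based grid is stable exactly when a matrix $\Xi$ is positive definite up to a uniform phase shift. They reduced $\Xi$ to a graph Laplacian and a stabilizing cycle correction. The matrix depends on both the network and the operating point. These are tied together by the load-flow equations, but many different networks carry the same operating point.

Here we fix the operating point and let the network vary. Which network is the most stable? When do all of them give the same verdict?

For operating points without vortex flows, both questions are governed by one identity. Diverting power from a line through a bus of intermediate phase, with shunts adjusted to preserve the bus data, adds a square to the quadratic form of $\Xi$. Repeating this operation gives an exact test for the existence of a stable network. Reversing it splits the grid into source–sink pairs and gives a 90° rule for the angles

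$$\psi_i=\theta_i+\tfrac12\arg\big(1+2k_i(q_i+\mathrm jp_i)\big).$$

For example, suppose that at every bus the droop gain times the net apparent power is at most 5%. Then the grid is stable, whatever its topology, as long as no source leads a sink by more than 84°.

Section II discusses earlier work and Section III fixes the model. Section IV identifies the most stable networks. Section V proves the 90° rule and determines its limits, and Section VI gives examples.

## II. Literature Review

The exact criteria of [1] and of Nishino et al. [2] require the full susceptance matrix. So does the convexity condition of Dvijotham, Low and Chertkov [3], which is exact on trees. Decentralized certificates need less, but those in [1], [4], [5], [6] still use the susceptances of the lines at each bus.

| Reference | Line data used | Conclusion |
|---|---|---|
| [1, Thm. 1], [2] | all lines | exact for a given network |
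| [1, Cors. 3, 4], [4], [5], [6] | incident lines | sufficient |
| Theorem 1 below | none | exact test that some network is stable |
| Theorems 3, 4 below | none | test that all networks are stable, sharp under splitting |

Two classical criteria use no susceptances. With fixed voltage magnitudes, line angles below 90° ensure stability [7]. A constant-power load with power-factor angle $\varphi$, fed over one lossless line from a fixed voltage, collapses at the angle $\pi/4-\varphi/2$ [8]. Measurement-based indices apply the two-bus picture to larger grids through estimated Thévenin equivalents [9]. Theorem 3 extends the two-bus angle rigorously to meshed networks and arbitrary positive droop gains. We are not aware of earlier exact results on the set of networks sharing an operating point.

Several tools are borrowed. Path decompositions were used to certify stability of DC networks in [10]. Section IV-C uses semidefinite equilibrium stresses from rigidity theory [11], [12, Lemma 2.5], and the Maxwell–Airy lifting as applied to cable webs in [13], [14]. Uniqueness of a non-crossing web on points in convex position is dual to the polyhedral theorem of Rote, Santos and Streinu [12]. Our contribution there is that this web maximizes the stability matrix.

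## III. Problem Statement

### A. Variables and network model

The *bus data* are the phases $\theta_i\in\mathbb R$, voltage magnitudes $v_i>0$, net injections $p_i,q_i$ (static loads included), and effective reactive droop gains $k_i>0$, for $i=1,\dots,n$. We write $V_i=v_ie^{\mathrm j\theta_i}$. A bus is a *source* if $p_i>0$, a *sink* if $p_i<0$, and a *transit bus* otherwise. We assume $p\ne0$.

A *realization* of the data is a real symmetric matrix $B$ with nonnegative off-diagonal entries such that

$$p_i=\sum_l B_{il}v_iv_l\sin(\theta_i-\theta_l),\qquad q_i=-\sum_l B_{il}v_iv_l\cos(\theta_i-\theta_l),\tag{1}$$

and $|\theta_i-\theta_l|<\pi$ on every line, that is, whenever $i\ne l$ and $B_{il}>0$. The last condition excludes vortex flows. It is automatic if the phases span less than $\pi$. A connected realization is a *compatible network*. We assume that one exists, as it does when the data come from such a grid.

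Shunts are unknown and may have either sign, except in Section IV-C. Any line weights satisfying the active-power equations thus define a realization, with $B_{ii}$ determined by the reactive-power equations.

### B. Device model and stability

We adopt the device assumptions of [1]. Each loop-shifted transfer matrix $\tilde D_i(s)$ is real-rational, proper and stable. On the closed right half-plane, its inverse exists, has no poles, and has uniformly positive definite Hermitian part. Standard droop controllers have these properties.

By [1, Theorem 1], the linearized grid is then asymptotically stable modulo a uniform phase shift if and only if

$$\Xi=\begin{pmatrix}E\mathcal QE^\top&E\mathcal PF^\top\\ F\mathcal PE^\top&R-F\mathcal QF^\top\end{pmatrix}\tag{2}$$

is positive definite on the complement of that shift. We call such a network *stable*. Here $E$ and $F$ are the signed and unsigned incidence matrices. The diagonal matrices $\mathcal P,\mathcal Q,R$ have the entries

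$$P_{il}=B_{il}v_iv_l\sin(\theta_i-\theta_l),\quad Q_{il}=B_{il}v_iv_l\cos(\theta_i-\theta_l),\quad R_{ii}=1/k_i-2B_{ii}v_i^2 .$$

The proof of this equivalence does not use the standing assumption $B_{ii}<0$ of [1], and we do not impose it.

We say that $B'$ is *at least as stable* as $B$ if $\Xi_{B'}\succeq\Xi_B$.

## IV. Fundamental Stability Results

### A. Structure of the stability matrix

Let $x_i$ and $z_i$ be the perturbations of $\theta_i$ and $\ln v_i$. Put

$$w_i=z_i+\mathrm jx_i,\qquad m_i=1/k_i+2q_i .$$

By (1), $R_{ii}=m_i+2\sum_{l\ne i}Q_{il}$. The quadratic form of (2) is therefore

$$\Xi[w]=\sum_i m_iz_i^2+\sum_{\theta_i>\theta_l}P_{il}A_{il}+\sum_{i<l,\ \theta_i=\theta_l}B_{il}v_iv_l|w_i-w_l|^2,\tag{3}$$

where the last two sums run over lines and, for $\delta=\theta_i-\theta_l\in(0,\pi)$,

$$A_{il}=\cot\delta\,|w_i-w_l|^2+2(x_i-x_l)(z_i+z_l).\tag{4}$$

The form $A_{il}$ is the contribution of one unit of active power sent from $i$ to $l$. It contains no susceptance.

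We need two other expressions for it. With $W_i=e^{\mathrm j\theta_i}w_i$, the identity $(x_i-x_l)(z_i+z_l)=x_iz_i-x_lz_l+\operatorname{Im}(w_i\bar w_l)$ gives

$$A_{il}=\frac{\cos\delta\,(|W_i|^2+|W_l|^2)-2\operatorname{Re}(W_i\bar W_l)}{\sin\delta}+2x_iz_i-2x_lz_l.\tag{5}$$

For $\delta<\pi/2$, completing the square gives

$$A_{il}=\cot\delta\,\big[x_i-x_l+\tan\delta\,(z_i+z_l)\big]^2+\frac{2\cos2\delta\,(z_i^2+z_l^2)-4z_iz_l}{\sin2\delta}.\tag{6}$$

Inserting (5) into (3) and using (1), we obtain

$$\Xi[w]=-\sum_{i,l}B_{il}\,\overline{V_iw_i}\,V_lw_l+\sum_i\big(m_iz_i^2-q_i|w_i|^2+2p_ix_iz_i\big).\tag{7}$$

The second sum depends only on the bus data. For two realizations, $\Xi_{B'}\succeq\Xi_B$ is thus equivalent to $B'\preceq B$.

**Lemma 1.** *Let $\theta_{i_0}>\dots>\theta_{i_N}$ with $\theta_{i_0}-\theta_{i_N}<\pi$. For all $w$,*

$$A_{i_0i_1}+\dots+A_{i_{N-1}i_N}\ \ge\ A_{i_0i_N}.\tag{8}$$

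*If equality holds and $w_{i_0}=w_{i_N}$, then $w$ is constant along the sequence.*

*Proof.* Consider three phases, and put $\alpha=\theta_1-\theta_2$ and $\beta=\theta_2-\theta_3$. In (5), the terms $x_iz_i$ telescope. Comparing the remaining coefficients yields

$$A_{12}+A_{23}-A_{13}=\frac{\big|\sin\beta\,W_1-\sin(\alpha+\beta)\,W_2+\sin\alpha\,W_3\big|^2}{\sin\alpha\,\sin\beta\,\sin(\alpha+\beta)}\ge0.\tag{9}$$

The left side vanishes for constant $w$, and the coefficient of $W_2$ is nonzero. Equality together with $w_1=w_3$ therefore forces $w_2=w_1$. Both claims follow by induction, applying (9) to $i_0,i_{N-1},i_N$. ∎

One family of perturbations plays a special role. If $w=e^{-2\mathrm j(\theta-\theta_0)}$ at both ends of a line, for a constant $\theta_0$, then the fraction in (5) vanishes and

$$A_{il}=2x_iz_i-2x_lz_l.\tag{10}$$

For $\delta<\pi/2$, the square in (6) vanishes as well, by the sum-to-product formulas.

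### B. The most stable network

Let $\phi_1>\dots>\phi_r$ be the distinct phases, and call the buses of phase $\phi_a$ *level* $a$. Define

$$\delta_a=\phi_a-\phi_{a+1},\qquad \Pi_a=\sum_{\theta_i\ge\phi_a}p_i,\qquad \mu_a=\sum_{\theta_i=\phi_a}m_i .$$

In a compatible network, some line crosses each gap, and $\Pi_a$ is the total flow across gap $a$. Hence $\delta_a<\pi$ and $\Pi_a>0$ for $a<r$. If all $\delta_a<\pi/2$, we define the symmetric tridiagonal matrix $J$ by

$$J_{aa}=\mu_a+2\Pi_{a-1}\cot2\delta_{a-1}+2\Pi_a\cot2\delta_a,\qquad J_{a,a+1}=-\frac{2\Pi_a}{\sin2\delta_a},\tag{11}$$

omitting the terms with $\delta_0$ and $\delta_r$.

**Theorem 1.**

1. *A stable compatible network exists if and only if all $\delta_a<\pi/2$ and $J\succ0$.*
2. *If the phases are distinct, the path through the buses in phase order, with flows $\Pi_a$, is compatible. It is at least as stable as every compatible network.*

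*Proof.* Let $B$ be compatible, and choose a representative bus in each level. Remove every line that skips a level, and send its flow through the representatives of the skipped levels instead. Active-power balance and connectivity are preserved, so this defines a compatible network $B'$. By (3) and Lemma 1, $\Xi_{B'}\succeq\Xi_B$. For distinct phases, $B'$ is the stated path, which proves part 2.

Let $\mathcal U$ be the space of perturbations that are constant on each level. On $\mathcal U$,

$$\Xi_{B'}[w]=\sum_a\mu_az_a^2+\sum_{a<r}\Pi_aA_{a,a+1}.$$

If $\delta_a\ge\pi/2$, take $z=0$ and let $x$ be the indicator of the first $a$ levels. The value is $\Pi_a\cot\delta_a\le0$. If all gaps are below $\pi/2$, then by (6) the form equals

$$z^\top Jz+\sum_{a<r}\Pi_a\cot\delta_a\,\big[x_a-x_{a+1}+\tan\delta_a\,(z_a+z_{a+1})\big]^2 .$$

For given $z$, all squares can be made zero, and this fixes $x$ up to a constant. The conditions of part 1 are thus equivalent to positive definiteness of $\Xi_{B'}$ on $\mathcal U$ modulo the phase shift. Since $\Xi_B\preceq\Xi_{B'}$, they are necessary for stability of $B$.

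Conversely, assume that they hold. Between all buses of equal phase, add to $B'$ lines with $B_{il}v_iv_l=M$. These carry no active power. They add $M$ times a positive semidefinite form with kernel $\mathcal U$. By compactness of the unit sphere in the complement of the phase shift, the resulting network is stable for large $M$. ∎

Sorting the phases and factorizing $J$ takes $O(n\log n)$ operations. Failure of the test rules out stability for every topology, and no other use of the bus data rules out more. By (7), the construction never increases $B_{ii}$, so the theorem also holds within the class $B_{ii}<0$.

Theorem 1 also bounds the cycle correction of [1, Theorem 2]. Suppose that all line angles are below $\pi/2$. The cycle-free matrix $\Upsilon$ of [1] is obtained from (3) by minimizing each line's term separately over $x_i-x_l$. The correction is given by $z^\top(\Upsilon+\Upsilon_{\rm cycle})z=\min_x\Xi[w]$.

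**Corollary 1.** *If the phases are distinct and all line angles are below $\pi/2$, then, with buses listed in phase order,*

$$\Upsilon\ \preceq\ \Upsilon+\Upsilon_{\rm cycle}\ \preceq\ J .$$

*The three matrices agree on the vectors $(\cos2\theta_i)_i$ and $(\sin2\theta_i)_i$, which therefore lie in the kernel of $\Upsilon_{\rm cycle}$.*

*Proof.* Every gap is crossed by a line, so $J$ is defined. The first inequality follows from the definitions. The second follows by minimizing Theorem 1, part 2, over $x$.

For $w=e^{-2\mathrm j(\theta-\theta_0)}$, the squares in (6) vanish. By (10), both $z^\top\Upsilon z$ and $z^\top Jz$ equal $\sum_i z_i(m_iz_i+2p_ix_i)$. The positive semidefinite differences of the three matrices therefore annihilate $z$. Take $\theta_0=0$ and $\theta_0=\pi/4$. ∎

Cycles thus improve on $\Upsilon$, but never beyond what one particular tree achieves at the same operating point.

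### C. Known shunts and a graph-theoretic view

The path of Theorem 1 generally needs different shunts from the original network. We now treat the shunts $\sigma=B\mathbf 1$ as known, for instance $\sigma=0$. Let $\mathcal N_\sigma$ be the set of compatible networks with these shunts, assumed nonempty.

Draw each line as a straight segment between the phasors of its buses. We call a network *non-crossing* if its segments meet only at common endpoints.

**Theorem 2.** *Let the phasors be distinct and let the phases span less than $\pi$.*

1. *For each $B\in\mathcal N_\sigma$, some non-crossing network in $\mathcal N_\sigma$ is at least as stable as $B$.*
2. *Suppose also that $n\ge3$ and that the phasors are the corners of a convex polygon, as they are for equal voltage magnitudes. Then $\mathcal N_\sigma$ contains exactly one non-crossing network. It is outerplanar and at least as stable as every network in $\mathcal N_\sigma$.*

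*Proof.* Equations (1) say that $-\bar V_i(BV)_i=q_i+\mathrm jp_i$, so they prescribe $BV$. Let $\mathcal K$ be the set of realizations $B'\preceq B$ with $B'\mathbf 1=\sigma$. It contains $B$ and is closed. It is bounded because

$$\sum_{i<l}B'_{il}|V_i-V_l|^2=\sum_i(q_i+\sigma_iv_i^2).$$

Its members are connected, since their Laplacians $\operatorname{diag}\sigma-B'$ dominate that of $B$.

Choose $B'\in\mathcal K$ of minimal trace, and suppose that it has a crossing. Then either the interiors of two lines $ac$ and $bd$ with four distinct endpoints meet, or a phasor $V_b$ lies in the interior of a line $ac$. In both cases

$$\alpha V_a+(1-\alpha)V_c-\beta V_b-(1-\beta)V_d=0$$

with $0<\alpha<1$ and $0<\beta\le1$, where $\beta=1$ in the second case. The coefficient vector $\lambda$ satisfies $\lambda^\top V=\lambda^\top\mathbf 1=0$.

Hence $B'-\varepsilon\lambda\lambda^\top$ has the same bus data and shunts. The only line weights that decrease are those of $ac$ and, in the first case, $bd$, and these are positive. For small $\varepsilon>0$ we obtain a member of $\mathcal K$ with smaller trace, a contradiction. Part 1 follows from (7).

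For part 2, only uniqueness remains to be shown. Number the corners counterclockwise and identify $\mathbb C$ with $\mathbb R^2$. For $B\in\mathcal N_\sigma$, define the convex function

$$g_B(y)=\sum_{i<l}B_{il}\max\{\det(V_l-y,\,V_i-y),\,0\}.$$

At $y=V_h$, the determinant is positive exactly when $i<h<l$. The vectors $I_i=\sum_lB_{il}(V_i-V_l)=\sigma_iV_i-(BV)_i$ do not depend on $B$, and

$$\sum_{i<h}\det(V_i-V_h,\,I_i)=\sum_{i<h}\sum_lB_{il}\det(V_l-V_h,\,V_i-V_h)=g_B(V_h),$$

because the terms with $l<h$ cancel by antisymmetry. The corner values of $g_B$ are therefore the same for all $B\in\mathcal N_\sigma$.

If $B$ is non-crossing, its lines cut the polygon into convex cells whose corners are phasors, and $g_B$ is affine on each cell. So $g_B$ is the largest convex function on the polygon with these corner values, and it is determined by the data.

At a point of the diagonal $il$ lying on no other diagonal, the gradient of $g_B$ has a jump of size $B_{il}|V_i-V_l|$. This determines the weights of all diagonals. The two sides at each corner are linearly independent, so $I_i$ determines their weights. ∎

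The proof of part 2 is constructive: the optimal network is read off from the lower convex hull of the points $(V_h,g_B(V_h))$.

## V. Local stability certificates

### A. A certificate based on internal angles

For each source and sink, define

$$\chi_i=\arg\big(1+2k_i(q_i+\mathrm jp_i)\big)\in(-\pi,\pi),\qquad \psi_i=\theta_i+\chi_i/2 .\tag{12}$$

We call $\psi_i$ the *internal angle*. The angle $\chi_i$ has the sign of $p_i$, and $m_i=2p_i\cot\chi_i$.

**Theorem 3.**

1. *Suppose that $m_i\ge0$ at all transit buses, and that $\psi_s-\psi_t<\pi/2$ for every source $s$ and sink $t$ with $\theta_s>\theta_t$. Then every compatible network is stable.*
2. *Suppose that $m_i\le0$ at all transit buses, if there are any, and that $\psi_s-\psi_t>\pi/2$ for every source $s$ and sink $t$. Then $\Xi$ has a negative eigenvalue for every realization.*

*Proof.* Active power flows from higher to lower phase, so the flow has no directed cycle. It is therefore a sum of flows $f_\gamma>0$ along paths $\gamma$ from sources to sinks. The paths starting at $s$ carry $p_s$ in total, and those ending at $t$ carry $|p_t|$.

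For part 1, drop the nonnegative terms of (3) that belong to transit buses and to lines without flow. With $s,t$ denoting the ends of $\gamma$,

$$\Xi[w]\ge\sum_\gamma f_\gamma\Big(2\cot\chi_s\,z_s^2+2\cot|\chi_t|\,z_t^2+\sum_{(i,l)\in\gamma}A_{il}\Big).\tag{13}$$

Fix a path, and put $a=\chi_s$, $b=|\chi_t|$ and $\delta=\theta_s-\theta_t$. These numbers are positive, and

$$a+b+2\delta=2(\psi_s-\psi_t)<\pi .$$

By Lemma 1, the inner sum in (13) is at least $A_{st}$. By (6), the bracket is then at least the square term of $A_{st}$ plus the quadratic form in $(z_s,z_t)$ with matrix

$$2\begin{pmatrix}\cot a+\cot2\delta&-1/\sin2\delta\\-1/\sin2\delta&\cot b+\cot2\delta\end{pmatrix}.\tag{14}$$

Its first entry and its determinant are

$$\frac{2\sin(a+2\delta)}{\sin a\,\sin2\delta}>0,\qquad \frac{4\sin(a+b+2\delta)}{\sin a\,\sin b\,\sin2\delta}>0 .$$

Hence $\Xi\succeq0$.

If $\Xi[w]=0$, then $z_s=z_t=0$ and $x_s=x_t$ for each path, and equality holds in (8). By Lemma 1, $w$ is constant along each path. It is also constant across each line without flow. By connectivity, $w$ is constant with $z=0$, which is the uniform phase shift. This proves part 1.

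For part 2, shift all phases so that $\min_s\psi_s=\pi/4+\varepsilon$. For small $\varepsilon>0$, all sinks have $\psi_t<-\pi/4$, and a minimizing source has $|\theta_s|<\pi/4$. Use the perturbation $w=e^{-2\mathrm j\tilde\theta}$, where $\tilde\theta$ is the point of $[-\pi/4,\pi/4]$ nearest to $\theta$.

Subdivide the phase interval of each line at those of $\pm\pi/4$ that lie in its interior. On each piece, either $w$ is constant or $w=e^{-2\mathrm j\theta}$, and (10) holds in both cases. Lemma 1 gives $A_{il}\le2x_iz_i-2x_lz_l$. Lines without flow contribute nothing, so

$$\Xi[w]\le\sum_i z_i(m_iz_i+2p_ix_i).$$

Buses with $|\theta_i|\ge\pi/4$ have $z_i=0$, and transit buses contribute at most zero. Each remaining term equals

$$\frac{2p_i}{\sin\chi_i}\cos2\theta_i\,\cos2\psi_i .$$

This is negative, because $p_i/\sin\chi_i>0$, $|\theta_i|<\pi/4$ and $\pi/4<|\psi_i|<3\pi/4$. At least one such term is present. ∎

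Power that merely passes through a bus does not enter the certificate. Ratings and a bound on the phase drop are enough to apply it.

**Corollary 2.** *Let $0<\Delta<\pi/2$, and let $\theta_s-\theta_t\le\Delta$ for all sources $s$ and sinks $t$. If*

$$2k_i\sqrt{p_i^2+q_i^2}<\cos\Delta\qquad\text{for all }i,$$

*then every compatible network is stable.*

*Proof.* The number $1+2k_i(q_i+\mathrm jp_i)$ lies in the open disc of radius $\cos\Delta$ about $1$. Hence $m_i>0$ and $|\chi_i|<\pi/2-\Delta$, and Theorem 3 applies. ∎

### B. Sharpness

A bus often represents several parallel units. We define a *splitting* of the data by replacing each bus $i$ with two buses $i'$ and $i''$ of the same phase and magnitude. They receive the shares $\rho_i\in(0,1)$ and $1-\rho_i$ of $p_i$, $q_i$ and $1/k_i$.

Splitting changes neither the internal angles nor the signs of the $m_i$. The hypothesis of Theorem 3, part 1, therefore guarantees stability for all compatible networks of all splittings. Apart from the case of equality, the converse holds too.

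**Theorem 4.** *Let the phases be distinct. Suppose that some transit bus has $m_i<0$, or that some source $s$ and sink $t$ have $\theta_s>\theta_t$ and $\psi_s-\psi_t>\pi/2$. Then some splitting has a compatible network for which $\Xi$ has a negative eigenvalue.*

*Proof.* We first allow zero shares and disconnected networks. Formula (3) and the proof of Theorem 3 remain valid, and a bus with zero share is a transit bus with $m=0$.

In the first case, set $\rho_i=1/2$ and all other shares to zero. Place the lines of any compatible network on the double-primed buses. The perturbation with $z_{i'}=1$ and all other entries zero gives $m_i/2<0$.

In the second case, choose $\varepsilon>0$ smaller than $p_s$, $|p_t|$ and all $\Pi_a$ with $a<r$. Set $\rho_s=\varepsilon/p_s$, $\rho_t=\varepsilon/|p_t|$, and all other shares to zero. On the primed buses, send $\varepsilon$ from $s'$ to $t'$ through the intermediate buses in phase order. On the double-primed buses, use the path of Theorem 1 with its flows between $s$ and $t$ reduced by $\varepsilon$. Theorem 3, part 2, applied to the primed buses, gives $w$ with $\Xi[w]<0$.

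Now consider a second configuration, with all shares equal to $1/2$. It consists of two copies of a compatible network with halved weights, and a line $i'i''$ for each $i$. The active-power equations and the form (3) are jointly affine in the shares and line weights. A convex combination that gives this configuration a small positive weight is connected, has all shares in $(0,1)$, and still has $\Xi[w]<0$. ∎

These networks may need shunts of either sign. We do not claim sharpness for prescribed shunts or within the class $B_{ii}<0$.

### C. Buses that cannot be split

Without splitting, a grid with one source and only sinks still has an explicit worst case. A second source makes the problem hard.

**Theorem 5.**

1. *Let $s$ be the only source, let all other buses be sinks, and let the phases span less than $\pi$. Every compatible network is at least as stable as the star centered at $s$. All of them are stable if and only if*

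$$\theta_s-\psi_t<\frac\pi2\ \text{ for all sinks }t,\qquad m_s+2\sum_t|p_t|\cot2(\theta_s-\psi_t)>0.\tag{15}$$

2. *Deciding whether all compatible networks are stable is coNP-hard. This holds for two sources, unit voltage magnitudes, rational phasors, and rational data that force all shunts to vanish.*

*Proof.* For part 1, apply Lemma 1 to each path of the flow decomposition and drop the lines without flow. This gives

$$\Xi[w]\ge\sum_im_iz_i^2+\sum_t|p_t|A_{st},$$

which is the form of the star. The star is itself compatible.

Its stability requires $\delta_t=\theta_s-\theta_t<\pi/2$, as one sees by perturbing $x_t$ alone. Condition (15) implies these inequalities too, so we may assume them. After eliminating $x$ with (6), the diagonal entry of sink $t$ is

$$\frac{2|p_t|\sin(2\delta_t+|\chi_t|)}{\sin2\delta_t\,\sin|\chi_t|}.$$

It is positive exactly when $2\delta_t+|\chi_t|=2(\theta_s-\psi_t)<\pi$. By the addition formula for the cotangent, the Schur complement at $s$ is the second expression in (15).

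For part 2, we reduce from the NP-complete problem PARTITION [15]. Given positive integers $a_1,\dots,a_N$ with even sum $2H$, it asks whether some subset has sum $H$.

Take sinks with $p_i=-a_i$ at phase $0$. Take two sources $s,s'$ with injection $H$ at the phase $\delta\in(0,\pi/2)$ with $e^{\mathrm j\delta}=(4+3\mathrm j)/5$. At all buses, put

$$v_i=1,\qquad q_i=\tfrac13|p_i|,\qquad 1/k_i=\tfrac56|p_i|+T_i>0,$$

where $T_s=-\frac14$, $T_{s'}=\frac12$, and $T_i=0$ at the sinks.

Every line carrying flow joins a source to a sink, so the flows at bus $i$ add up to $|p_i|$. Since $\tan(\delta/2)=1/3$, equations (1) force all shunts to vanish. Equations (3) and (6) give

$$\Xi[w]=-\tfrac14z_s^2+\tfrac12z_{s'}^2+\sum_{\theta_i>\theta_l}P_{il}\Big\{\tfrac{25}{12}(z_i-z_l)^2+\tfrac43\big[x_i-x_l+\tfrac34(z_i+z_l)\big]^2\Big\}+\Xi_0[w],\tag{16}$$

where $\Xi_0\succeq0$ is the last sum in (3).

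Suppose that a partition exists, and let each source feed one part. Put $z=1$ at $s$ and its sinks, $x_s=-\frac32$, and all other entries zero. Then $\Xi[w]=-\frac14$. A sufficiently weak line $ss'$ connects the network and keeps this value negative.

Suppose that no partition exists. In any compatible network, let $f_i$ be the flow from $s$ to sink $i$, and put $d_i=\min(f_i,a_i-f_i)$. Rounding each $f_i$ to the nearer of $0$ and $a_i$ gives a subset sum within $\sum_id_i$ of $H$. Hence $\sum_id_i\ge1$. Moreover,

$$f_i(z_s-z_i)^2+(a_i-f_i)(z_{s'}-z_i)^2\ge\tfrac12d_i(z_s-z_{s'})^2 .$$

It follows that

$$\Xi[w]\ge-\tfrac14z_s^2+\tfrac12z_{s'}^2+(z_s-z_{s'})^2,$$

and the right side is positive definite in $(z_s,z_{s'})$. If $\Xi[w]=0$, then $z_s=z_{s'}=0$, so all terms in (16) vanish. Thus $z=0$ and $x$ is constant.

All compatible networks are therefore stable exactly when no partition exists. ∎

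Since PARTITION is only weakly NP-complete, this does not exclude pseudo-polynomial algorithms.

## VI. Applications and Examples

### A. Two inverters

For two buses, Theorem 3 is exact, since (14) is singular in the case of equality. Take equal gains $k$, equal magnitudes $v$, no shunts and a line angle $0<\delta<\pi/2$. Then $p_1=B_{12}v^2\sin\delta$ and $q_1=q_2=B_{12}v^2(1-\cos\delta)$. The rule reads $\cot\chi_1>\tan\delta$, or

$$k<\frac1{2B_{12}v^2}\,\frac{\cos\delta}{1-\cos\delta},$$

which is the two-inverter boundary of [1].

If $k\sqrt{p_1^2+q_1^2}=0.05$, this system loses stability at $\delta\approx86.1^\circ$. At the same rating, Corollary 2 certifies every compatible network, of any size, for $\Delta<\arccos0.1\approx84.3^\circ$. Ignoring the network thus costs less than two degrees relative to a single shuntless line.

### B. Three inverters

Take phases $(\pi/8,0,-\pi/8)$ and injections $p=(1,0,-1)$, with $m_1=m_3=m$ and $m_2\ge0$. The compatible networks are the path and the triangles that send a fraction $\tau\in(0,1)$ of the power directly from bus 1 to bus 3. Here

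$$J=\begin{pmatrix}m+2&-2\sqrt2&0\\-2\sqrt2&m_2+4&-2\sqrt2\\0&-2\sqrt2&m+2\end{pmatrix}.$$

- For $m>2$, every network is stable by Theorem 3.
- For $m\le16/(m_2+4)-2$, no network is stable by Theorem 1.
- Strictly between these values, the path is stable and the triangles with $\tau$ near $1$ are unstable. Indeed, for the direct line, (14) has the eigenvalue $m-2<0$.

On the path, the nodal certificate [1, Corollary 3] requires $m>2\tan(\pi/8)$ and $m_2>4\tan(\pi/8)$. Neither it nor Theorem 3 implies the other.

### C. Constant-power loads

The matrix inequalities above also hold for $1/k_i=0$. A constant-power load with lagging power-factor angle $\varphi_t$ then has $\psi_t=\theta_t-\pi/4-\varphi_t/2$. A source with fixed voltage magnitude corresponds to $z_s=0$. On that subspace the form is independent of $k_s$, which we may take arbitrarily small.

Consider a compatible network of such sources, such loads and zero-injection buses. By Theorem 3, its load-flow Jacobian is nonsingular modulo the phase shift whenever $\theta_s-\theta_t<\pi/4-\varphi_t/2$ for all sources and loads. The two-bus collapse angle is thus a valid bound on every topology.

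## VII. Conclusion

For lossless grids without vortex flows, bus data decide exactly whether some compatible network is stable. They also certify that all compatible networks are stable, through a 90° rule on internal angles. For distinct phases and unknown shunts, that rule is sharp when buses can be split. Without splitting, the exact question is coNP-hard.

Three cases remain open: operating points with vortex flows, lossy lines, and the best bus-level stability certificate when the shunts are known.
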